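\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, natbib, enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate,1]{label={\upshape (\roman*)}}

\newcommand{\TT}{\mathbb T}
\newcommand{\NN}{\mathbb N}
\newcommand{\1}{\mathbf 1}
\newcommand{\Xsf}{\mathsf X}
\newcommand{\too}{\stackrel{o}{\to}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Dynamic Programming with and without Order Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stachurski and Peng prove optimality theorems for concave and for order
contracting dynamic programs in countably Dedekind complete Riesz spaces. We ask
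how far the completeness assumption can be weakened. We work on order intervals
in uniformly complete Riesz spaces, a class that contains every Banach lattice.
Within this class, their concave theorem and their asymptotic contraction
theorem extend to no further space: each is equivalent to countable Dedekind
completeness. So are the Tarski--Kantorovich theorem and the order continuous
form of the Marinacci--Montrucchio theorem. Policy evaluation under asymptotic
contraction needs strictly less, namely order Cauchy completeness. In the other
direction, suppose that greedy policies always exist. Order completeness can
then be dropped if every policy operator is a contraction in the order unit
norm, or if every policy operator is concave and moves zero off the lower
perimeter in finitely many steps. No uniformity across policies is required.
Counterexamples show that natural weakenings of these two conditions fail.

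\smallskip
\noindent \textbf{Subject classification.}
\emph{dynamic programming, Riesz spaces, fixed points}

\smallskip
\noindent \textbf{Area of review.}
\emph{Decision Analysis}
\end{abstract}

\maketitle

\section{Introduction}

Every dynamic program is posed on a space of candidate value functions, and
existence theorems ask that this space be complete in some sense. The classical
theory pairs metric completeness with a contraction modulus shared by all
policies \citep{denardo, bertsekas}. Models with recursive preferences or
state-dependent discounting often have no such modulus. This has motivated a
theory based on order, in which a dynamic program is a family of order
preserving policy operators \citep{ss}.

\cite{sp} develop this theory in Riesz spaces. They prove four optimality
theorems, for policy operators that are concave, asymptotically order
contracting, absolutely order contracting, or affine. All four assume that the
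space is countably Dedekind complete. The assumption is used twice: first to
give each policy a lifetime value, and then to give the Bellman operator a fixed
point. The second use is central to their method, because the Bellman operator
need not inherit concavity or contractivity from the policy operators.

The assumption is costly. For example, it excludes the bounded continuous
functions on any metric space that is not discrete. Later work does not remove
this cost. \citet[Theorem~3.3]{psy} dispense with order continuity for globally
stable policy operators but keep countable order completeness. The theory in
\cite{longrun} allows closed sets of bounded measurable functions but imposes a
uniform discount condition.

In this paper we study how much order completeness is needed. We work on order
intervals in a uniformly complete Riesz space $E$, such as a Banach lattice, and
we keep the standing assumption of \cite{sp} that greedy policies always exist.
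Our results are as follows.

\begin{enumerate}
\item The concave theorem and the asymptotic contraction theorem each hold in
    $E$ \emph{if and only if} $E$ is countably Dedekind complete
    (Theorem~\ref{t:main}). The same is true of the fixed point theorems of
    Tarski--Kantorovich and of \cite{mm}, in the order continuous form used by
    Stachurski and Peng (Theorem~\ref{t:tk}). Order continuity can be deleted
    from the existence part of the latter exactly when $E$ is Dedekind complete
    (Theorem~\ref{t:ded}).
\item The two uses of completeness have different strengths. Under asymptotic
    order contraction, lifetime values always exist exactly when $E$ is order
    Cauchy complete (Theorem~\ref{t:occ}). This property is strictly weaker
    than the one needed for optimal policies.
\item No order completeness is needed if each policy operator is a contraction
    in the order unit norm. None is needed if each is concave and satisfies a
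    strengthened form of the boundary condition in \cite{sp}
    (Theorem~\ref{t:free}). In both cases the constants may depend on the
    policy in any way.
\item Neither condition in (iii) admits its natural weakening. If contraction
    is relaxed to eventual contraction, then countable Dedekind completeness
    becomes necessary again (Theorem~\ref{t:main}). If the original boundary
    condition is restored, then optimal policies can fail to exist, even for an
    affine program in which every policy has a lifetime value
    (Proposition~\ref{p:exit}).
\end{enumerate}

For the absolute contraction theorem our answer is partial. In spaces with a
strong unit, order Cauchy completeness is necessary but not sufficient. We do
not know whether countable Dedekind completeness is always necessary.

The model for converses of this kind is the theorem of \cite{davis} that a
lattice is complete when all of its order preserving self-maps have fixed
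points. \cite{markowsky} gives a version for least fixed points in posets. These
results impose no continuity, concavity or contractivity on the maps. The
difference matters: for general posets, the converse of the Tarski--Kantorovich
theorem is false \citep{mashburn}. In a metric setting, \cite{aviles} relate
fixed points of nonexpansive maps on the ball of a space of continuous functions
to disconnectedness of the underlying compact space. As for (iii), the case of a
single concave operator is essentially due to \cite{du}, and the case of a common
modulus is that of \cite{denardo}.

Two ideas drive the proofs. For necessity, we take two disjoint open sets that
no continuous function separates. We build an operator that raises its argument
on the first set and lowers it on just one piece of the second, chosen by a well
ordering. Treating one piece at a time keeps the output continuous, and the well
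ordering makes the operator order preserving, concave and order continuous. For
sufficiency, we note that value iteration from below and from above has
semicontinuous limits. If these limits differ, an insertion theorem supplies a
continuous function whose greedy policy violates the hypothesis. Existence of
greedy policies thus takes over the role of order completeness.

Section~\ref{s:pre} collects background on Riesz spaces, and
Section~\ref{s:adp} recalls the theorems under study. Section~\ref{s:fp} treats
fixed points and Section~\ref{s:opt} treats optimality. Section~\ref{s:app}
turns to specific spaces and programs.

\section{Preliminaries}\label{s:pre}

\subsection{Riesz Spaces}

Throughout, $E$ is an Archimedean Riesz space. We write $v_n \uparrow v$ when
$(v_n)$ is increasing with supremum $v$, and define $v_n \downarrow v$ dually.
We write $v_n \too v$ when $|v_n - v| \leq d_n$ for some sequence $d_n
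\downarrow 0$. A sequence is \textbf{order Cauchy} if, for some $d_n \downarrow
0$, we have $|v_m - v_n| \leq d_n$ whenever $m \geq n$.

Given $b > 0$ in $E$, set
\[
    V_b = [0, b], \qquad
    \|v\|_b = \inf \{ t \geq 0 : |v| \leq t b \}, \qquad
    E_b = \{ v \in E : \|v\|_b < \infty \}.
\]
We call $\| \cdot \|_b$ the \textbf{order unit norm}, and $b$ a \textbf{strong
unit} if $E_b = E$. The \textbf{lower perimeter} $\partial V_b$ consists of the
$v \in V_b$ for which $v \geq \epsilon b$ fails for every $\epsilon > 0$. The
space $E$ is
\begin{itemize}
\item \textbf{(countably) Dedekind complete} if every nonempty (countable) set
    that is bounded above has a supremum,
\item \textbf{order Cauchy complete} if every order Cauchy sequence has an order
    limit, and
\item \textbf{uniformly complete} if every $(E_b, \| \cdot \|_b)$ is a Banach
    space.
\end{itemize}
All Banach lattices and all countably Dedekind complete spaces are uniformly
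complete.

Suprema and infima of nonempty subsets of $V_b$ are the same whether taken in
$V_b$, in $E_b$ or in $E$. Also, each order bounded set, and each order Cauchy
sequence together with its bounds $d_n$, lies in some $E_b$. Hence, if $E$ lacks
one of the properties listed above, then so does some $E_b$.

A self-map $S$ on $V_b$ is \textbf{order continuous} if $v_n \uparrow v$ implies
$S v_n \uparrow S v$. Such maps are order preserving. As in \cite{sp}, $S$ is
\textbf{asymptotically order contracting} if $|S^n v - S^n w| \too 0$ for all
$v, w \in V_b$. It is \textbf{absolutely order contracting} if some order
continuous linear $K \colon E \to E$ satisfies $|Sv - Sw| \leq K |v - w|$ and
$K^n |v - w| \too 0$ for all $v, w \in V_b$. For order preserving maps, the last
property implies the other two \citep[Lemma~4.2]{sp}.

\subsection{Continuous Functions}

Let $\Omega$ denote a compact Hausdorff space. A \textbf{cozero set} is a set
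$\{g > 0\}$ with $g \in C(\Omega)$ and $0 \leq g \leq 1$. We use four known
results. The first two can be found in \citet[\S2.1]{mn}.

\begin{enumerate}[label={\upshape (R\arabic*)}]
\item (Kakutani.) If $E$ is uniformly complete and $b > 0$, then $E_b$ is
    isometrically Riesz isomorphic to some $C(\Omega)$, with $b$ sent to the
    constant function $1$.
\item (Nakano.) $C(\Omega)$ is countably Dedekind complete if and only if every
    cozero set has open closure. It is Dedekind complete if and only if every
    open set has open closure.
\item \citep{dhh} $C(\Omega)$ is order Cauchy complete if and only if every
    bounded continuous function on a dense cozero set extends continuously to
    $\Omega$.
\item \citep{katetov, tong} If $f_1 \leq f_2$ are real functions on $\Omega$,
    with $f_1$ upper and $f_2$ lower semicontinuous, then $f_1 \leq v \leq f_2$
    for some $v \in C(\Omega)$.
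\end{enumerate}

We make the identification in (R1) without further comment. We also use the
following elementary fact. If a decreasing sequence of nonnegative continuous
functions tends to zero at each point of a dense set, then its infimum among the
continuous functions is zero.

\section{Abstract Dynamic Programs}\label{s:adp}

\subsection{Definitions}

Our terminology is that of \cite{ss}. An \textbf{abstract dynamic program} (ADP)
on a poset $V$ is a nonempty family $\TT = \{T_\sigma : \sigma \in \Sigma\}$ of
order preserving self-maps on $V$. The indices are \textbf{policies} and the
maps are \textbf{policy operators}. A policy $\sigma$ is \textbf{$v$-greedy} if
$T_\tau v \leq T_\sigma v$ for all $\tau \in \Sigma$. The ADP is
\textbf{regular} if each $v \in V$ has a greedy policy. In that case the
\textbf{Bellman operator} $Tv = \bigvee_\sigma T_\sigma v$ is an order
preserving self-map on $V$. We attribute a property of maps to an ADP when all
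of its policy operators have it.

The ADP is \textbf{well-posed} if each $T_\sigma$ has exactly one fixed point
$v_\sigma$, the lifetime value of $\sigma$. A policy is then \textbf{optimal} if
its lifetime value dominates all others, and this value is written $v^*$. The
\textbf{fundamental optimality properties} are that an optimal policy exists,
that $v^*$ is the only fixed point of $T$, and that the optimal policies are
exactly the $v^*$-greedy ones.

Let $\sigma$ be $v$-greedy and fix $m \in \NN$. Value function iteration (VFI),
optimistic policy iteration (OPI) and Howard policy iteration (HPI) replace $v$
by $Tv$, $T_\sigma^m v$ and $v_\sigma$ respectively. An algorithm
\textbf{converges} if its iterates increase to $v^*$ from every $v$ with $v \leq
Tv$.

\subsection{The Theorems under Study}

Let $E$ be countably Dedekind complete. Theorems 5.1--5.3 of \cite{sp},
specialized to order intervals, concern a regular ADP on $V_b$. They conclude
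that it is well-posed, that the fundamental optimality properties hold, and that
all three algorithms converge. We name them by their hypotheses.
\begin{itemize}
\item \textbf{Concave theorem.} The policy operators are order continuous and
    concave, and have no fixed point in $\partial V_b$.
\item \textbf{Asymptotic theorem.} The policy operators are order continuous and
    asymptotically order contracting.
\item \textbf{Absolute theorem.} The policy operators are absolutely order
    contracting.
\end{itemize}
For general $E$, we say that one of these theorems \textbf{holds in $E$} if its
hypothesis implies its conclusion for every regular ADP on every $V_b$. Their
fourth theorem, on affine programs, is discussed in Section~\ref{ss:aff}.

\section{Fixed Point Results}\label{s:fp}

\subsection{Concavity and Fixed Points}

We begin with the basic construction. Suppose that $E$ is uniformly complete but
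not countably Dedekind complete. By (R1) and (R2), there is a $b > 0$ such that
$E_b = C(\Omega)$ contains a function $g \in V_b$ whose cozero set $G = \{g >
0\}$ has non-open closure.

Use Zorn's lemma to choose a maximal family $(d_\alpha)_{\alpha \in I}$ of
nonzero elements of $V_b$ whose cozero sets $D_\alpha$ are disjoint from $G$ and
from one another. Let $D = \bigcup_\alpha D_\alpha$. By maximality and Urysohn's
lemma, $G \cup D$ is dense. It follows that
\begin{equation}\label{eq:gap}
    \text{no continuous function equals $1$ on $G$ and $0$ on $D$.}
\end{equation}
Indeed, otherwise the closures of $G$ and $D$ would partition $\Omega$, and both
would be open.

Well order $I$, adjoin a greatest element $\infty$, and set $d_\infty = 0$. For
$v \in V_b$, let $\alpha(v)$ be the least $\alpha \in I$ with $d_\alpha v \neq
0$, and let $\alpha(v) = \infty$ if $v$ vanishes on $D$. Define
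\begin{equation}\label{eq:S}
    A_\alpha v = g + (1 - g - d_\alpha) v
    \qquad \text{and} \qquad
    S v = A_{\alpha(v)} v .
\end{equation}
Since $g d_\alpha = 0$, each $A_\alpha$ is an affine, order preserving self-map
on $V_b$.

\begin{lemma}\label{l:S}
The map $S$ in \eqref{eq:S} is an order continuous, concave self-map on $V_b$
with no fixed point. Moreover, $v \leq Sv$ if and only if $v$ vanishes on $D$.
\end{lemma}

\begin{proof}
If $\beta < \alpha(v)$, then $d_\beta v = 0$, and so $A_\beta v = g + (1 - g) v
\geq Sv$. Hence
\begin{equation}\label{eq:key}
    S v \leq A_\beta v \quad \text{whenever } \beta \leq \alpha(v).
\end{equation}
If $v \leq w$, then $\alpha(w) \leq \alpha(v)$, and \eqref{eq:key} gives $Sv
\leq A_{\alpha(w)} v \leq A_{\alpha(w)} w = Sw$. Thus $S$ is order preserving.

For concavity, let $z = \theta v + (1 - \theta) w$ with $0 < \theta < 1$. As $v$
and $w$ are nonnegative, $\alpha(z) = \min \{\alpha(v), \alpha(w)\}$. By
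\eqref{eq:key},
\[
    Sz = \theta A_{\alpha(z)} v + (1 - \theta) A_{\alpha(z)} w
    \geq \theta Sv + (1 - \theta) Sw .
\]

For order continuity, let $v_n \uparrow v$ and set $\alpha = \alpha(v)$. The
indices $\alpha(v_n)$ are nonincreasing and at least $\alpha$. We claim that
they eventually equal $\alpha$. This is clear if $\alpha = \infty$. If $\alpha
\in I$ and the claim fails, then $d_\alpha v_n = 0$ for all $n$, so $(1 -
d_\alpha) v$ is an upper bound of $(v_n)$. This forces $d_\alpha v = 0$, a
contradiction. For large $n$ we therefore have
\[
    0 \leq Sv - Sv_n = (1 - g - d_\alpha)(v - v_n) \leq v - v_n ,
\]
and hence $Sv_n \uparrow Sv$.

Finally, $Sv - v = g (1 - v) - d_{\alpha(v)} v$ is a difference of nonnegative
functions with disjoint cozero sets. Hence $v \leq Sv$ exactly when
$d_{\alpha(v)} v = 0$, that is, when $v$ vanishes on $D$. A fixed point would in
addition equal $1$ on $G$, contrary to \eqref{eq:gap}.
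\end{proof}

In the next result, (ii) is the existence claim of the Tarski--Kantorovich
theorem. Statement (iii) is the existence claim of the Marinacci--Montrucchio
theorem, in the form given by \citet[Theorem~4.1]{sp}.

\begin{theorem}\label{t:tk}
If $E$ is uniformly complete, then the following are equivalent.
\begin{enumerate}
\item $E$ is countably Dedekind complete.
\item For each $b > 0$, every order continuous self-map on $V_b$ has a fixed
    point.
\item For each $b > 0$, every order continuous concave self-map on $V_b$ with no
    fixed point in $\partial V_b$ has a fixed point.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (i), an order continuous self-map $F$ on $V_b$ fixes $\bigvee_n F^n 0$,
which gives (ii). Clearly (ii) implies (iii). If (i) fails, then the map in
Lemma~\ref{l:S} violates (iii).
\end{proof}

Next we ask when order continuity can be dropped.

\begin{theorem}\label{t:ded}
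A uniformly complete space $E$ is Dedekind complete if and only if, for each $b
> 0$, every order preserving concave self-map on $V_b$ with no fixed point in
$\partial V_b$ has a fixed point.
\end{theorem}

\begin{proof}
If $E$ is Dedekind complete, apply the Knaster--Tarski theorem. Conversely, the
stated property implies that all order preserving concave self-maps on $V_b$
have fixed points. By Theorem~\ref{t:tk}, $E$ is countably Dedekind complete,
and so is each $E_b = C(\Omega)$.

Let $B \subset V_b$ be the lattice of indicators of clopen sets. For $v \in
V_b$, let $s(v)$ be the indicator of the closure of $\{v > 0\}$. By (R2), $s(v)
\in B$. Let $\Phi \colon B \to B$ be order preserving. Then $\Phi \circ s$ is
order preserving. It is also concave, because $s(\theta v + (1 - \theta) w)$
dominates both $s(v)$ and $s(w)$ when $0 < \theta < 1$. Hence $\Phi \circ s$ has
a fixed point. This point lies in $B$, where $s$ is the identity, so it is fixed
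by $\Phi$. By \cite{davis}, a lattice on which every order preserving self-map
has a fixed point is complete. Thus $B$ is complete.

The closures of cozero sets are clopen, so the clopen sets form a base for
$\Omega$. Given an open set $O$, let $P$ be the least clopen set containing all
clopen subsets of $O$. Then $P \supset \bar O$. By minimality, the open set $P
\setminus \bar O$ contains no nonempty clopen set, so it is empty. Hence $\bar
O$ is open, and $E_b$ is Dedekind complete by (R2).
\end{proof}

In particular, order continuity cannot be deleted from the concave theorem in
the space of bounded Borel functions on $[0, 1]$. There, the indicators of the
finite subsets of a non-Borel set have no supremum.

\subsection{Asymptotic Contractions and Fixed Points}

The contraction results in \citet[Lemma~4.3 and Theorem~4.4]{sp} correspond to a
different completeness property.

\begin{theorem}\label{t:occ}
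If $E$ is uniformly complete, then the following are equivalent.
\begin{enumerate}
\item $E$ is order Cauchy complete.
\item For each $b > 0$, every order preserving, asymptotically order contracting
    self-map $F$ on $V_b$ has a unique fixed point $\bar v$, and $F^n v \too
    \bar v$ for all $v \in V_b$.
\item For each $b > 0$, every affine, order continuous, asymptotically order
    contracting self-map on $V_b$ has a fixed point.
\end{enumerate}
If $E$ has a strong unit, then ``asymptotically'' can be replaced by
``absolutely'' in \textup{(iii)}.
\end{theorem}

\begin{proof}
Assume (i) and let $F$ be as in (ii). Then $d_n = F^n b - F^n 0$ satisfies $d_n
\downarrow 0$, and $0 \leq F^m 0 - F^n 0 \leq d_n$ for $m \geq n$. Hence the
increasing sequence $(F^n 0)$ has an order limit $\bar v$, which is its
supremum. For any $v \in V_b$, the points $\bar v$, $F \bar v$ and $F^n v$ all
lie in $[F^n 0, F^n b]$. Therefore $|F \bar v - \bar v| \leq d_n$ and $|F^n v -
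\bar v| \leq d_n$ for all $n$. This proves (ii), which implies both versions of
(iii).

Now let (i) fail. Choose $b$ such that $E_b = C(\Omega)$ is not order Cauchy
complete, taking $b$ to be a strong unit if there is one. By (R3), there are a
dense cozero set $\{g > 0\}$ and a bounded continuous function $f$ on it with no
continuous extension. We may assume that $1/2 \leq f \leq 1$. The product $gf$,
extended by zero, is continuous on $\Omega$. Hence
\begin{equation}\label{eq:A}
    A v = g f + (1 - g) v
\end{equation}
defines an affine self-map on $V_b$. Its linear part $Kv = (1 - g) v$ is order
continuous on $E_b$, since $0 \leq Kv \leq v$ for $v \geq 0$. Also, $K^n |v - w|
\leq (1 - g)^n \downarrow 0$ for $v, w \in V_b$. So $A$ is order continuous and
asymptotically order contracting, and it is absolutely order contracting when $E
= E_b$. A fixed point of $A$ would extend $f$, so (iii) fails.
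\end{proof}

Maps like \eqref{eq:A} are a familiar obstruction to fixed points in spaces of
continuous functions; compare \cite{aviles}.

\section{Optimality}\label{s:opt}

\subsection{Necessity of Order Completeness}

By Theorem~\ref{t:occ}, evaluating an asymptotically order contracting policy
does not require countable Dedekind completeness. Our main result shows that
optimizing over such policies does.

\begin{theorem}\label{t:main}
If $E$ is uniformly complete, then the following are equivalent.
\begin{enumerate}
\item $E$ is countably Dedekind complete.
\item The concave theorem holds in $E$.
\item The asymptotic theorem holds in $E$.
\item For each $b > 0$, every regular, well-posed, order continuous and
    asymptotically order contracting ADP on $V_b$ has an optimal policy.
\item For each $b > 0$, a regular ADP on $V_b$ has an optimal policy whenever
    each policy operator is Lipschitz for $\| \cdot \|_b$ and has an iterate
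    that is a constant map.
\end{enumerate}
\end{theorem}

An operator with a constant iterate is globally stable in every topology. Hence
(v) also shows that, for order intervals in these spaces, the completeness
hypothesis of \citet[Theorem~3.3]{psy} cannot be removed, whatever topology is
used.

The proof uses two constructions. The first realizes the map in \eqref{eq:S} as
a Bellman operator.

\begin{lemma}\label{l:one}
Let $E$ be uniformly complete but not countably Dedekind complete. Then some
$V_b$ carries a regular, well-posed, order continuous and asymptotically order
contracting ADP in which every lifetime value is strictly dominated by another.
\end{lemma}

\begin{proof}
Take $b$, $g$, $G$, $D$ and $S$ from Lemma~\ref{l:S}. The policy set is $V_b$.
For a policy $z \in V_b$, define
\[
    T_z w =
    \begin{cases}
        Sw \wedge Sz & \text{if } z \leq Sz \text{ or } w \not\leq Sz, \\
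        0            & \text{otherwise.}
    \end{cases}
\]
The set $\{w : w \not\leq Sz\}$ is upward closed. If it contains the supremum of
an increasing sequence, then it contains a tail of that sequence. Together with
order continuity of $S$ and of the lattice operations, this shows that $T_z$ is
order preserving and order continuous. We have $T_z w \leq Sw$ for all $z$ and
$w$, with equality when $z = w$. Hence the ADP is regular, with Bellman operator
$S$.

Suppose that $z \not\leq Sz$. Since $T_z w \leq Sz$ for all $w$, we get $T_z^2
\equiv 0$. So $T_z$ is asymptotically order contracting, with unique fixed point
$0$.

Suppose instead that $z \leq Sz$. Then $Sz \leq S^2 z$, so $Sz$ is a fixed point
of $T_z$. By Lemma~\ref{l:S}, $Sz$ vanishes on $D$, and hence so does every $T_z
w$. On $G$ we have $T_z w = \min \{g + (1 - g) w, Sz\}$. Therefore the decreasing
sequence $f_n = T_z^n 1 - T_z^n 0$, $n \geq 1$, vanishes on $D$ and is at most
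$(1 - g)^n$ on $G$. As $G \cup D$ is dense, $f_n \downarrow 0$. Since $|T_z^n v
- T_z^n w| \leq f_n$, the map $T_z$ is asymptotically order contracting, and
$Sz$ is its only fixed point.

Now let $v$ be the lifetime value of any policy $z$. Then $v = T_z v \leq Sv$.
By the previous paragraph, $Sv$ is the lifetime value of the policy $v$. By
Lemma~\ref{l:S}, $Sv \neq v$.
\end{proof}

The second construction adapts the pair of chains used by \cite{davis}. It does
not need uniform completeness.

\begin{lemma}\label{l:two}
If $E$ is not countably Dedekind complete, then some $V_b$ carries a regular ADP
with no optimal policy, in which each $T_\sigma$ is Lipschitz for $\| \cdot
\|_b$, has a constant iterate, and satisfies $T_\sigma 0 \geq b/2$.
\end{lemma}

\begin{proof}
Some $V_b$ contains an increasing sequence $(u_n)_{n \geq 1}$ with no supremum.
Replacing $u_n$ by $(b + u_n)/2$, we may assume that $u_1 \geq b/2$. Let $U$ be
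the set of upper bounds of $(u_n)$ in $V_b$. This set is closed under $\wedge$
and has no least element, so it has no minimal element. Transfinite recursion
therefore yields a strictly decreasing family $(c_\alpha)_{\alpha < \kappa}$ in
$U$, indexed by an ordinal, with no lower bound in $U$.

Let $\psi(t) = \min \{1, t^+\}$ and $m_n(w) = 1/n - \|(u_n - w)^+\|_b$. Note that
$m_n(w)$ is increasing in $w$ and decreasing in $n$. For $\alpha < \kappa$ and
integers $1 \leq N \leq M$, define the policy operators
\begin{align*}
    P_{\alpha, M} \, w
        &= u_1 + \psi \big( M \|(w - c_\alpha)^+\|_b \big) (c_\alpha - u_1), \\
    Q_{N, M} \, w
        &= u_1 + \sum_{1 \leq n < N} \psi \big( M m_n(w) \big) (u_{n+1} - u_n).
\end{align*}
They are order preserving and Lipschitz, with ranges in $[u_1, c_\alpha]$ and
$[u_1, u_N]$ respectively. In particular, $P_{\alpha, M}^2 \equiv u_1$. If $w
\geq u_n$ and $n < N$, then $M m_j(w) \geq 1$ for $j \leq n$, so $Q_{N, M} \, w
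\geq u_{n+1}$. Hence $Q_{N, M}^N \equiv u_N$. The lifetime values are thus the
points $u_N$, and none of them is greatest.

It remains to check regularity. Fix $v \in V_b$. Suppose first that $v \not\leq
c_\alpha$ for some $\alpha$, and take the least such index. Then $P_{\alpha, M}
\, v = c_\alpha$ for large $M$. No policy does better: $P_{\beta, M} \, v = u_1$
for $\beta < \alpha$, while all other operators have range below $c_\alpha$.

Suppose instead that $v \leq c_\alpha$ for all $\alpha$. Then every $P_{\alpha,
M}$ sends $v$ to $u_1$. Also $v \notin U$, so there is a least $N$ with $m_N(v)
\leq 0$. Since $m_n(v) \leq 0$ for all $n \geq N$, every policy operator sends
$v$ below $u_N$. For large $M$ we have $Q_{N, M} \, v = u_N$, so this policy is
$v$-greedy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
That (i) implies (ii) and (iii) is the content of Theorems 5.1 and 5.2 of
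\cite{sp}. Clearly (iii) implies (iv).

To see that (i) implies (v), we argue as in \cite{psy}. Let $u = \bigvee_n T^n
0$. For any $\tau$ and all large $n$, we have $v_\tau = T_\tau^n 0 \leq T^n 0
\leq u$. Since $Tu \geq T^{n+1} 0$ for all $n$, we also have $u \leq Tu$. If
$\sigma$ is $u$-greedy, then $u \leq T_\sigma u$, so $u \leq T_\sigma^n u =
v_\sigma$ for large $n$. Hence $\sigma$ is optimal.

Now suppose that (i) fails. The ADP whose only policy operator is the map $S$ of
Lemma~\ref{l:S} is regular and satisfies the hypothesis of the concave theorem,
but it is not well-posed. So (ii) fails. Lemma~\ref{l:one} shows that (iv), and
hence (iii), fails. Lemma~\ref{l:two} shows that (v) fails.
\end{proof}

\begin{remark}
Assuming well-posedness does not rescue the concave theorem. Let $\alpha_0$ be
the least element of $I$, and replace $A_{\alpha_0}$ in \eqref{eq:S} by the
constant map $1$. Inequality \eqref{eq:key} still holds, so the new map is again
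concave and order continuous. Its only fixed point is $1$. However, its iterates
from $0$ stay below $1 - d_{\alpha_0}$, so VFI does not converge.
\end{remark}

\subsection{Optimality without Order Completeness}

We now give two conditions under which uniform completeness is enough.

\begin{enumerate}[label={\upshape (\Alph*)}]
\item Each $T_\sigma$ is concave, and $T_\sigma^m 0 \notin \partial V_b$ for
    some $m \in \NN$ that may depend on $\sigma$.
\item Each $T_\sigma$ is a contraction for $\| \cdot \|_b$, with a modulus
    $\beta_\sigma < 1$ that may depend on $\sigma$.
\end{enumerate}

Neither condition involves order continuity or any uniformity across policies.
In particular, (B) allows $\sup_\sigma \beta_\sigma = 1$. The risk-sensitive
model of \citet[\S6.1]{sp} satisfies (A) with $m = 1$, since its rewards are
bounded away from zero.

\begin{theorem}\label{t:free}
Let $E$ be uniformly complete and let $\TT$ be a regular ADP on $V_b$. If
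\textup{(A)} or \textup{(B)} holds, then
\begin{enumerate}
\item the ADP is well-posed and the fundamental optimality properties hold,
\item VFI, OPI and HPI converge, and
\item $\|T^n v - v^*\|_b \to 0$ for every $v \in V_b$.
\end{enumerate}
\end{theorem}

For the proof, write $E_b = C(\Omega)$ and set $u_n = T^n 0$ and $w_n = T^n 1$.
These sequences are increasing and decreasing respectively. Their
\emph{pointwise} limits $u$ and $w$ satisfy $0 \leq u \leq w \leq 1$, with $u$
lower and $w$ upper semicontinuous. Under (A) we have $\inf u > 0$, because $u
\geq T_\sigma^m 0$. The next two lemmas assume the hypotheses of
Theorem~\ref{t:free}.

\begin{lemma}\label{l:inv}
Let $y \in V_b$. If $y \leq u$, then $Ty \leq u$. If $y \geq w$, then $Ty \geq
w$.
\end{lemma}

\begin{proof}
Assume (A) and fix $s \in (0, 1)$. If $\sigma$ is $v$-greedy, then concavity and
$T_\sigma 0 \geq 0$ give $T(sv) \geq T_\sigma (sv) \geq s T_\sigma v = s Tv$.

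If $y \leq u$, then the increasing open sets $\{u_n > sy\}$ cover $\Omega$. By
compactness, $sy \leq u_n$ for some $n$. Hence $s Ty \leq T(sy) \leq u_{n+1}
\leq u$. If $y \geq w$, then in the same way $s w_n \leq y$ for some $n$, and
hence $Ty \geq s w_{n+1} \geq s w$. Now let $s \to 1$.

Under (B), $T$ is nonexpansive, being a maximum of nonexpansive maps. If $y \leq
u$, then $y \wedge u_n \to y$ uniformly by Dini's theorem. Since $T(y \wedge
u_n) \leq u_{n+1} \leq u$, we get $Ty \leq u$. If $y \geq w$, use $y \vee w_n$
instead.
\end{proof}

\begin{lemma}\label{l:meet}
The functions $u$ and $w$ are equal.
\end{lemma}

\begin{proof}
Assume (B) and let $r = \sup (w - u)$. By (R4), there is a continuous $v$ with
$w \leq v \leq \min \{1, u + r\}$. The function $y = (v - r)^+$ lies in $V_b$
and satisfies $y \leq u$ and $\|v - y\|_b \leq r$. Let $\sigma$ be $v$-greedy.
By Lemma~\ref{l:inv},
\[
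    w \leq Tv = T_\sigma v \leq T_\sigma y + \beta_\sigma r
    \leq u + \beta_\sigma r .
\]
Hence $r \leq \beta_\sigma r$, and so $r = 0$.

Now assume (A). The ratio $u/w$ is the increasing limit of the continuous
functions $u_n / w_n$. It is therefore lower semicontinuous and attains its
minimum $\lambda \in (0, 1]$. Suppose that $\lambda < 1$, and let $Z$ be the
nonempty set $\{u = \lambda w\}$. The functions $u_n - \lambda w_n$ increase
pointwise to $u - \lambda w \geq 0$. Hence
\[
    h = \sum_{n \geq 1} 2^{-n} (u_n - \lambda w_n)^+
\]
is continuous, satisfies $0 \leq h \leq u - \lambda w$, and vanishes exactly on
$Z$. Applying (R4) to $w$ and $\min \{1, (u - h)/\lambda\}$, we obtain a $v \in
V_b$ with
\begin{equation}\label{eq:ins}
    w \leq v \qquad \text{and} \qquad \lambda v + h \leq u .
\end{equation}
Let $\sigma$ be $v$-greedy. By Lemma~\ref{l:inv}, $T_\sigma v = Tv \geq w$.

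We claim that if $y \in V_b$ vanishes on $Z$, then so does $T_\sigma y$. Fix
$\delta \in (0, 1)$. Since $v$ is strictly positive, the compact set $\{y \geq
\delta v\}$ misses $Z$, so $h$ is bounded away from zero on it. We can therefore
choose $\theta$ such that
\[
    0 < \theta \leq \min \{\lambda, 1 - \lambda\}
    \qquad \text{and} \qquad
    \theta (y - \delta v) \leq h \ \text{ on } \Omega .
\]
The function $z = (\lambda - \theta \delta) v + \theta y$ is a convex
combination of $v$, $y$ and $0$. By \eqref{eq:ins}, $z \leq \lambda v + h \leq
u$. Lemma~\ref{l:inv} and concavity now give
\[
    u \geq Tz \geq T_\sigma z
    \geq (\lambda - \theta \delta) T_\sigma v + \theta T_\sigma y
    \geq (\lambda - \theta \delta) w + \theta T_\sigma y .
\]
On $Z$ we have $u = \lambda w$, so $T_\sigma y \leq \delta w \leq \delta$ there.
Since $\delta$ is arbitrary, the claim follows.

By induction, $T_\sigma^m 0$ vanishes on $Z$ for every $m$. This contradicts
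(A). Hence $\lambda = 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:free}]
By Lemma~\ref{l:meet}, $u$ is both lower and upper semicontinuous, so $u \in
V_b$. By Lemma~\ref{l:inv}, $Tu = u$. By Dini's theorem, $u_n$ and $w_n$
converge uniformly to $u$. Since $u_n \leq T^n v \leq w_n$, so does $T^n v$ for
every $v \in V_b$. In particular, $u$ is the only fixed point of $T$.

Each singleton $\{T_\sigma\}$ is a regular ADP that satisfies (A) or (B). By
what we have just proved, $T_\sigma$ has a unique fixed point $v_\sigma$, to
which all of its orbits converge uniformly. From $T_\sigma^n 0 \leq u_n$ we get
$v_\sigma \leq u$. Moreover, $\sigma$ is $u$-greedy if and only if $T_\sigma u =
u$, which holds if and only if $v_\sigma = u$. Since a $u$-greedy policy exists,
(i) and (iii) hold with $v^* = u$.

For (ii), let $v \leq Tv$ and let $\sigma$ be $v$-greedy. Then
\[
    v \leq Tv \leq T_\sigma^m v \leq v_\sigma \leq v^* .
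\]
Each of the three updates $y \in \{Tv, T_\sigma^m v, v_\sigma\}$ again satisfies
$y \leq T_\sigma y \leq Ty$. By induction, each algorithm produces an increasing
sequence whose $n$-th term lies between $T^n v$ and $v^*$. This sequence
converges uniformly to $v^*$, so its supremum is $v^*$.
\end{proof}

\begin{remark}
Lemma~\ref{l:two} shows that concavity cannot be deleted from (A). It also shows
that (B) cannot be relaxed to eventual contraction, the property used for
state-dependent discounting by \cite{sz}, when the number of steps may depend on
the policy. Both relaxations fail in every space that is not countably Dedekind
complete.
\end{remark}

\begin{remark}
Regularity cannot be replaced by existence of the Bellman operator. Take $A$
from \eqref{eq:A} and set $T_\beta v = (1 - \beta)/4 + \beta Av$ for $\beta \in
[0, 1)$. Both (A) and (B) hold, and $\bigvee_\beta T_\beta v = \max \{1/4, Av\}$
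exists for all $v \in V_b$. A fixed point $v$ of this supremum satisfies $v \geq
Av$, so $v \geq f \geq 1/2$ on $\{g > 0\}$. On that set we then have $v = Av$,
and hence $v = f$. This is impossible.
\end{remark}

\subsection{Affine ADPs}\label{ss:aff}

Let $T_\sigma v = r_\sigma + K_\sigma v$ on $E$, with each $K_\sigma$ positive
and linear. Theorem~5.4 of \cite{sp} assumes countable Dedekind completeness,
order continuity, and bounds $|r_\sigma| \leq e$ and $K_\sigma e \leq \rho e$
with a common $\rho < 1$. For $e > 0$, these bounds imply the hypothesis below
with $c = e / (1 - \rho)$. So order completeness, order continuity and the
common rate can all be removed at once.

\begin{corollary}\label{c:aff}
Let $E$ be uniformly complete and let $\TT$ be a regular affine ADP on $E$.
Suppose that there is a $c > 0$ such that, for each $\sigma$, we have
$|r_\sigma| + K_\sigma c \leq c$ and $K_\sigma^m c \leq c/2$ for some $m$
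depending on $\sigma$. Then $\TT$ restricts to a well-posed ADP on $[-c, c]$,
for which the fundamental optimality properties hold and VFI, OPI and HPI
converge.
\end{corollary}

\begin{proof}
Each $T_\sigma$ leaves both $[-c, c]$ and $[-2c, 2c]$ invariant, and
\[
    T_\sigma^m (-2c) = T_\sigma^m (-c) - K_\sigma^m c \geq -2c + c/2 .
\]
After translating $[-2c, 2c]$ to $V_{4c}$, condition (A) holds, so
Theorem~\ref{t:free} applies. Its conclusions pass to $[-c, c]$, since this set
is invariant and norm closed.
\end{proof}

\section{ADP Applications}\label{s:app}

\subsection{Continuous Value Functions}

Let $(\Xsf, d)$ be a metric space and let $bc\Xsf$ be the bounded continuous
functions on it. This is a Banach lattice, so Theorem~\ref{t:free} and
Corollary~\ref{c:aff} always apply to it. The original theorems do so only in
the trivial case.

\begin{proposition}
Each of the concave, asymptotic and absolute theorems holds in $bc\Xsf$ if and
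only if $\Xsf$ is discrete.
\end{proposition}

\begin{proof}
If $\Xsf$ is discrete, then $bc\Xsf$ is Dedekind complete. Otherwise, choose
$x_n \to x_0$ with $d(x_n, x_0)$ strictly decreasing. Set $g(x) = \min \{1, d(x,
x_0)\}$. On $\Xsf \setminus \{x_0\}$, let $f$ be a continuous function of $d(x,
x_0)$, with values in $[1/2, 1]$, that alternates between $1/2$ and $1$ along
$(x_n)$. As in the proof of Theorem~\ref{t:occ}, the map \eqref{eq:A} is affine,
order preserving and absolutely order contracting, and it has no fixed point.
Viewed as an ADP with one policy, it contradicts all three theorems.
\end{proof}

\subsection{An Exit Problem}

In the last proof, the failure occurs at the stage of policy evaluation. We now
give a Markov decision problem in which every policy can be evaluated and only
optimization fails.

The states are $x_k$ and $y_k$ for $k \geq 1$. Let $E$ consist of the real
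functions $v$ such that $v(x_k)$ and $v(y_k)$ converge to a common limit. This
is a copy of the Banach lattice of convergent sequences. Since $E$ contains the
indicators of single states, $v_n \uparrow v$ in $E$ exactly when $(v_n)$
increases to $v$ pointwise. We take $b = 1$.

At $y_k$ there is no choice. With probability $1/k$ the process ends and pays
$1/2$, and otherwise it stays put. At $x_k$ the agent chooses $s_k \in [1/k, 1]$
and $a_k \in [0, 1]$. She leaves $x_k$ with probability $p_k = 1 / (k^3 s_k^2)$,
which is at most $1/k$. If she leaves, then with probability $s_k a_k$ the
process ends and pays $1 - a_k / 2$, and otherwise it moves to $y_k$. Thus
\begin{align*}
    (T_\sigma v)(x_k)
        &= (1 - p_k) v(x_k)
        + p_k \big[ s_k a_k (1 - a_k/2) + (1 - s_k a_k) v(y_k) \big], \\
    (T_\sigma v)(y_k) &= (1 - 1/k) v(y_k) + 1/(2k).
\end{align*}
Let $\Sigma$ be the set of all sequences $\sigma = (s_k, a_k)_{k \geq 1}$ with
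$s_k a_k \to 0$. This restriction keeps lifetime values in $E$. The point of the
example is that greedy improvement always respects it.

\begin{proposition}\label{p:exit}
The family $\{T_\sigma : \sigma \in \Sigma\}$ is a regular, well-posed, affine
ADP on $V_b$. It satisfies the hypotheses of the concave, asymptotic and
absolute theorems, and it has no optimal policy.
\end{proposition}

\begin{proof}
For $v \in E$, the difference $T_\sigma v - v$ is $O(1/k)$ at $x_k$ and $y_k$.
So $T_\sigma$ maps $E$ into $E$, and it is clearly an order preserving self-map
on $V_b$. Its linear part $K_\sigma$ acts on each pair $\{x_k, y_k\}$ as a
substochastic triangular matrix with diagonal entries below $1$. Hence
$K_\sigma$ is order continuous and $K_\sigma^n 1 \downarrow 0$. Thus $T_\sigma$
is absolutely order contracting. Its only fixed point is given by
\[
    v_\sigma(y_k) = \frac12 , \qquad
    v_\sigma(x_k) = \frac12 + \frac{s_k a_k (1 - a_k)}{2} .
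\]
This function lies in $V_b$, because $s_k a_k \to 0$, and it is not in $\partial
V_b$.

For regularity, fix $v \in V_b$ and set $\Delta_k = v(x_k) - v(y_k)$, so that
$\Delta_k \to 0$. Under the action $(s, a)$,
\[
    (T_\sigma v)(x_k) - v(x_k)
    = \frac{1}{k^3}
    \left[ \frac{a (1 - a/2 - v(y_k))}{s} - \frac{\Delta_k}{s^2} \right].
\]
For every $s$, the best choice of $a$ is $a_k = 1 - v(y_k)$. The bracket then
equals $a_k^2 / (2s) - \Delta_k / s^2$, and its derivative in $s$ has the sign
of $4 \Delta_k - a_k^2 s$. Let $s_k$ be a maximizer over $[1/k, 1]$. Either $s_k
= 1/k$, or $(s_k a_k)^2 \leq s_k a_k^2 \leq 4 \Delta_k$. Hence
\[
    s_k a_k \leq \max \big\{ 1/k, \, 2 |\Delta_k|^{1/2} \big\} \to 0 ,
\]
and these choices form a $v$-greedy policy in $\Sigma$.

Finally, for each $k$, some policy in $\Sigma$ has $s_k = 1$ and $a_k = 1/2$. Its
value at $x_k$ is $5/8$. An optimal policy would therefore have value at least
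$5/8$ at every $x_k$, whereas $v_\sigma(x_k) \to 1/2$ for every $\sigma \in
\Sigma$.
\end{proof}

In particular, the boundary requirement in (A) cannot be replaced by the one in
the concave theorem, even for well-posed affine programs.

\subsection{An Order Cauchy Complete Space}

By Theorem~\ref{t:occ}, a uniformly complete space with a strong unit must be
order Cauchy complete if the absolute theorem holds in it. Our last example
shows that this condition is not sufficient.

Let $\Xsf$ be the disjoint union of $\NN = \{1, 2, \ldots\}$ and the first
uncountable ordinal $\omega_1$. Let $E$ consist of the bounded functions $v$ on
$\Xsf$ that converge along $\NN$ to a limit $\ell(v)$ and that equal $\ell(v)$ at
all but countably many points of $\omega_1$. This is a Banach lattice with
strong unit $b = 1$.

\begin{proposition}\label{p:omega}
The space $E$ is order Cauchy complete. Nevertheless, $V_b$ carries a regular,
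well-posed, absolutely order contracting ADP with no optimal policy. In
particular, $E$ is not countably Dedekind complete.
\end{proposition}

\begin{proof}
As in the last example, $d_n \downarrow 0$ in $E$ exactly when $(d_n)$ decreases
to zero pointwise. In that case $\ell(d_n) \to 0$, as we see by evaluating at a
point of $\omega_1$ that is exceptional for no $d_n$. Dini's theorem on $\NN \cup
\{\infty\}$ then shows that $d_n \to 0$ uniformly on $\NN$. Hence an order Cauchy
sequence converges pointwise on $\Xsf$ and uniformly on $\NN$. Its pointwise
limit lies in $E$ and is its order limit.

Let $\psi(t) = \min \{1, t^+\}$. For $\alpha \in \omega_1$, let $J_\alpha$ be
the union of $\NN$ and the countable ordinals greater than $\alpha$. For
integers $N \geq 1$ and $M \geq 2$, define the policy operators
\[
    P_{\alpha, M} \, v = \psi(M v(\alpha)) \, \1_{J_\alpha} , \qquad
    Q_{N, M} \, v = \1_{\{1\}}
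    + \sum_{1 \leq n < N} \psi \big( M (v(n) - 1/2) \big) \1_{\{n+1\}} .
\]
They are order preserving. They are absolutely order contracting, with the
nilpotent order continuous operators
\[
    v \mapsto M v(\alpha) \1_{J_\alpha}
    \qquad \text{and} \qquad
    v \mapsto M \sum_{1 \leq n < N} v(n) \1_{\{n+1\}}
\]
in the role of $K$. Their fixed points are $0$ and $\1_{\{1, \ldots, N\}}$
respectively, and none of these is greatest.

For regularity, fix $v \in V_b$. If $v$ is nonzero somewhere on $\omega_1$, let
$\alpha$ be the least such point. For large $M$ we have $P_{\alpha, M} \, v =
\1_{J_\alpha}$, and no policy does better. Otherwise, every $P_{\alpha, M}$
sends $v$ to $0$, and $\ell(v) = 0$. Then $v(n) > 1/2$ for only finitely many
$n$, so $Q_{N, M}$ is $v$-greedy once $N$ and $M$ are large. The last claim now
follows from \citet[Theorem~5.3]{sp}.
\end{proof}

\section{Conclusion}

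Among uniformly complete Riesz spaces, the concave and asymptotic theorems of
\cite{sp} hold exactly in the spaces for which they were stated. Reaching other
spaces therefore requires stronger assumptions on the policy operators.
Conditions (A) and (B) are two such assumptions, and each removes the need for
order completeness altogether.

Two questions remain open. We do not know the exact class of spaces in which the
absolute theorem holds. Nor do we know whether uniform completeness can be
dropped from Theorem~\ref{t:tk}, or from the equivalence of (i)--(iv) in
Theorem~\ref{t:main}.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.38181(2026)]{longrun}
\emph{A general theory of dynamic programming under long run discount
conditions} (2026). Preprint, arXiv:2612.38181.

\bibitem[Avil\'es et al.(2025)]{aviles}
Avil\'es, A., M. Jap\'on, C. Lennard, G. Mart\'inez-Cervantes and A. Stawski
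(2025). The ball fixed point property in spaces of continuous functions.
Preprint.

\bibitem[Bertsekas(2022)]{bertsekas}
Bertsekas, D. P. (2022). \emph{Abstract Dynamic Programming}, 3rd ed. Athena
Scientific.

\bibitem[Dashiell et al.(1980)]{dhh}
Dashiell, F., A. Hager and M. Henriksen (1980). Order-Cauchy completions of
rings and vector lattices of continuous functions. \emph{Canadian Journal of
Mathematics} 32, 657--685.

\bibitem[Davis(1955)]{davis}
Davis, A. C. (1955). A characterization of complete lattices. \emph{Pacific
Journal of Mathematics} 5, 311--319.

\bibitem[Denardo(1967)]{denardo}
Denardo, E. V. (1967). Contraction mappings in the theory underlying dynamic
programming. \emph{SIAM Review} 9, 165--177.

\bibitem[Du(1990)]{du}
Du, Y. (1990). Fixed points of increasing operators in ordered Banach spaces and
applications. \emph{Applicable Analysis} 38, 1--20.

\bibitem[Kat\v{e}tov(1951)]{katetov}
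Kat\v{e}tov, M. (1951). On real-valued functions in topological spaces.
\emph{Fundamenta Mathematicae} 38, 85--91.

\bibitem[Marinacci and Montrucchio(2019)]{mm}
Marinacci, M. and L. Montrucchio (2019). Unique Tarski fixed points.
\emph{Mathematics of Operations Research} 44, 1174--1191.

\bibitem[Markowsky(1976)]{markowsky}
Markowsky, G. (1976). Chain-complete posets and directed sets with applications.
\emph{Algebra Universalis} 6, 53--68.

\bibitem[Mashburn(1981)]{mashburn}
Mashburn, J. D. (1981). Three counterexamples concerning $\omega$-chain
completeness and fixed point properties. \emph{Proceedings of the Edinburgh
Mathematical Society} 24, 141--146.

\bibitem[Meyer-Nieberg(1991)]{mn}
Meyer-Nieberg, P. (1991). \emph{Banach Lattices}. Springer.

\bibitem[Peng et al.(2026)]{psy}
Peng, C., J. Stachurski and J. Yang (2026). Dynamic programming without
contractivity. Preprint, arXiv:2606.12777.

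\bibitem[Sargent and Stachurski(2025)]{ss}
Sargent, T. J. and J. Stachurski (2025). Dynamic programs on partially ordered
sets. \emph{SIAM Journal on Control and Optimization} 63; arXiv:2308.02148.

\bibitem[Stachurski and Peng(2025)]{sp}
Stachurski, J. and N. Peng (2025). Dynamic programming in ordered vector space.
Preprint, arXiv:2503.06055.

\bibitem[Stachurski and Zhang(2021)]{sz}
Stachurski, J. and J. Zhang (2021). Dynamic programming with state-dependent
discounting. \emph{Journal of Economic Theory} 192, 105190.

\bibitem[Tong(1952)]{tong}
Tong, H. (1952). Some characterizations of normal and perfectly normal spaces.
\emph{Duke Mathematical Journal} 19, 289--292.

\end{thebibliography}

\end{document}
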